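# An Iterated-Logarithm Hierarchy of Regret for Markov Games with Piecewise Stationary Opponent Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a Markov game may face an opponent that switches, at unknown times, among stationary policies from a known family. For $\ell$ phases in $T$ steps, existing regret guarantees have order $\sqrt{\ell T}$ up to logarithmic factors. We determine the minimax regret, up to constants, for every communicating game and every finite family of opponent policies with common support. Unless one policy is a best response to the whole family, the regret has order $\ell F(T/\ell)$, where $F(x)$ is one of $\sqrt{x},\ \log x,\ \sqrt{\log x},\ \log\log x,\ \ldots$. A combinatorial rank of the game selects the function, and every function in the list occurs. In ergodic games, $F$ is the logarithm iterated $\kappa-1$ times, where $\kappa$ is the size of the smallest subfamily with no common best response. For arbitrary families in ergodic games, we also prove a bound of $\mathcal O(\sqrt{\ell T})$ that becomes logarithmic for each fixed set of opponent policies. None of the upper bounds restricts the size or spacing of the switches.

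## 1 INTRODUCTION

An agent that shares its environment with another decision maker must keep up with changes in that player's behavior. A tractable model is a Markov game in which the other player ("player 2") moves among several stationary strategies. The learner ("player 1") knows the candidate strategies and sees player 2's actions. It is not told which strategy is in use or when a switch happens.

DiGiovanni and Tewari [2021] studied this model with TSMG, which combines Thompson sampling and change detection. Their main theorem bounds the expected regret over $T$ steps and $\ell$ phases by
$$\mathcal O\big(\ell+\sqrt{\ell T\log(T\log T)}\big).$$
It requires ergodicity, conditions on the prior, long phases, large switches, and a threshold tuned to mixing constants. The order $\sqrt{\ell T}$ cannot be improved when the hard instance may be chosen as a function of $T$. That leaves open what is achievable in a given game against a given family of strategies.

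We answer this question for finite families with common support, without assuming ergodicity. Apart from a trivial case, the minimax regret has exactly one of the orders
$$\sqrt{\ell T},\quad \ell\log\tfrac T\ell,\quad \ell\sqrt{\log\tfrac T\ell},\quad \ell\log\log\tfrac T\ell,\quad \ell\sqrt{\log\log\tfrac T\ell},\quad\ldots$$
Theorem 6 identifies the order and gives an algorithm that attains it. Under the ergodicity condition used for TSMG, the first order never occurs (Corollary 7). Theorem 8 improves the TSMG bound for infinite families as well.

Rates below $\log(T/\ell)$ per switch may be surprising, since reliably detecting a switch takes that long. The explanation is that the learner can play optimally while it waits. Suppose that it believes in strategy 1 and begins to suspect strategy 2. If the two share a best response, it can use that response while the evidence accumulates. Only a further switch during this wait is harmful. The wait lasts about $\log(T/\ell)$ steps, so a detector guarding it needs a delay of only $\log\log(T/\ell)$. Our algorithm nests this construction as deeply as the game allows, and our lower bound shows that no algorithm does better.

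## 2 RELATED WORK

For piecewise stationary Markov decision processes (MDPs), restarting UCRL2 gives regret $\tilde{\mathcal O}(\ell^{1/3}T^{2/3})$ [Jaksch et al., 2010]. MASTER [Wei and Luo, 2021] achieves $\tilde{\mathcal O}(\sqrt{\ell T})$ in communicating MDPs when either $\ell$ or the largest diameter is known. DARLING [Gerogiannis et al., 2026] obtains nearly minimax guarantees for episodic tabular and linear MDPs by detecting changes and restarting. These bounds concern the worst case over large model classes. For each finite family covered here, our bound has smaller order in $(\ell,T)$ than those of TSMG and MASTER, and it is optimal.

The first two rates in our list have precedents. Garivier and Moulines [2011] showed that changes to an unplayed arm force regret $\Omega(\sqrt T)$, and we reuse their argument for hidden changes. Logarithmic cost per switch is known for experts with a gap [Luo and Schapire, 2015] and for self-tuning regulation with detectable, well-spaced changes [Madhusudanarao and Singh, 2026]. Gafni et al. [2026] and Zhang et al. [2026] prove upper bounds of order $\ell\log T$ and lower bounds of order $\ell\log(T/\ell)$, for mean tracking and satisficing bandits respectively. To our knowledge, the remaining rates and the completeness of the list are new. The result is similar in purpose to the classification of partial monitoring games into four regimes [Bartók et al., 2014].

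Several of our tools are classical. Our regions are the end components of de Alfaro [1997]. Our safety condition corresponds to an empty set of confusing parameters in stationary adaptive control [Graves and Lai, 1997], and is related to self-identifiability [Slivkins et al., 2025]. The alarms are CUSUM tests [Page, 1954, Lorden, 1971]. Exploration at random times appears in Auer et al. [2019] and Wei and Luo [2021]. Theorem 8 combines estimates across scales by the method of Lepski [1990].

## 3 PROBLEM DESCRIPTION AND ALGORITHM

### 3.1 PRELIMINARIES

The game has a state space $\mathcal S$ of size $S$ and action spaces $\mathcal A^{(1)},\mathcal A^{(2)}$ of size at most $A$. Player 1 knows the transition kernel and its own reward function, which takes values in $[0,1]$. It also knows a family $\{\pi_\theta:\theta\in\Theta\}$ of distinct stationary policies for player 2.

A *schedule* is a deterministic sequence $\theta_0,\ldots,\theta_{T-1}$ in $\Theta$. It has at most $\ell\le T$ constant stretches, called *phases*. At step $t$, in state $S_t$, player 1 chooses $A_t$ while player 2 draws an action from $\pi_{\theta_t}(\cdot|S_t)$. Player 1 then sees that action, its reward $R_t$, and the next state.

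Averaging over $\pi_\theta$ gives an MDP with rewards $r_\theta$, transitions $P_\theta$, and optimal average reward $\mu^*(\theta)$. As in DiGiovanni and Tewari [2021], the regret is
$$\mathcal R(T):=\sum_{t=0}^{T-1}\big(\mu^*(\theta_t)-R_t\big).$$
The *minimax regret* is the infimum, over algorithms, of the largest $\mathbb E\,\mathcal R(T)$ over schedules with at most $\ell$ phases.

Except in Theorem 8, $\Theta$ is finite, its policies have common support, and the induced MDPs are communicating (Assumptions 1 and 2 below).

### 3.2 REGIONS AND RANK

For a nonempty set $E\subseteq\mathcal S\times\mathcal A^{(1)}$, let $\mathcal S(E)$ be the set of states appearing in it. *Uniform play on $E$* chooses uniformly among the actions that $E$ allows at the current state. We call $E$ a *region* if uniform play never leaves $\mathcal S(E)$ and is irreducible there. By common support, this property does not depend on $\theta$. The full set $E_0:=\mathcal S\times\mathcal A^{(1)}$ is a region, and so is the union of two regions that share a state.

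We use three notions.

- A region is *$\theta$-optimal* if uniform play on it earns average reward $\mu^*(\theta)$ against $\theta$. Every $\theta$ has such a region, and subregions of a $\theta$-optimal region are $\theta$-optimal (Section 4.1).
- Two parameters *agree on $E$* if their policies coincide at every state of $\mathcal S(E)$. An extra symbol $\bot$ agrees with no parameter.
- A $\theta$-optimal region is *safe for $\theta$* if it is optimal for every parameter that agrees with $\theta$ on it.

Let $U(E)$ be the set of parameters for which $E$ is not optimal. We call the game *trivial* if $U(E)=\emptyset$ for some region $E$. Moving to that region and staying there gives regret $\mathcal O(\ell)$, by (2) below. From now on the game is nontrivial.

For $\theta\in U(E)$, let $\mathcal B(E,\theta)$ be the set of $\theta$-optimal regions inside $E$. A *witness for $\theta$ against $\phi$* is a member of $\mathcal B(E,\theta)$ on which $\theta$ and $\phi$ do not agree. It lets player 1 collect evidence against $\phi$ at no cost when the truth is $\theta$. Define
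$$\rho(E,\theta):=\begin{cases}0&\text{if }\mathcal B(E,\theta)=\emptyset,\\ 1&\text{if }\mathcal B(E,\theta)\neq\emptyset\text{ and no member is safe for }\theta,\\ 2+\max_{E'\in\mathcal B(E,\theta)}\sigma(E',\theta)&\text{otherwise,}\end{cases}$$
$$\sigma(E,\phi):=\begin{cases}0&\text{if some }\theta\in U(E)\text{ has no witness in }E\text{ against }\phi,\\ \min_{\theta\in U(E)}\rho(E,\theta)&\text{otherwise.}\end{cases}$$
The recursion terminates because members of $\mathcal B(E,\theta)$ are proper subsets of $E$. The **rank** of the game is
$$q:=\sigma(E_0,\bot)=\min_{\theta\in U(E_0)}\rho(E_0,\theta)\ \ge 1 .$$
The corresponding rates are defined for $x\ge1$ by
$$F_0(x):=x,\qquad F_1(x):=\sqrt x,\qquad F_{i+2}(x):=F_i(1+\ln x).$$

Suppose that $E'$ is $\theta$-optimal but not safe, so that some $\theta'\in U(E')$ agrees with $\theta$ on $E'$. Against $\theta'$, every subregion of $E'$ earns $\mu^*(\theta)$, which is less than $\mu^*(\theta')$. Hence
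$$\rho(E',\theta')=0\quad\text{and}\quad\sigma(E',\theta)=0.\tag{1}$$
In particular, the maximum in the definition of $\rho$ is attained at a safe region.

### 3.3 NESTED BEST RESPONSES WITH CHANGE DETECTION (NBR)

NBR takes an integer $n\ge1$, ideally $\lceil T/\ell\rceil$. Fix an integer $K\ge4C_0$, where $C_0$ is the constant of Lemma 1, and set
$$b_0:=n,\qquad m_j:=Kb_j,\qquad b_{j+1}:=\lceil\ln(2|\Theta|m_j^2)\rceil,\qquad z:=KS\Big\lceil\sqrt{b_{\lfloor q/2\rfloor}}\Big\rceil .$$
For an interval of steps, $L_\theta$ denotes the likelihood under $\pi_\theta$ of player 2's actions in that interval. Within a region $E$, *steering to* a subregion $E'$ means uniform play on $E'$ at states of $\mathcal S(E')$, and uniform play on $E$ elsewhere.

NBR is the call HOLD$(0,E_0,\bot)$ of a recursive procedure. Each call HOLD$(j,E,\phi)$ starts in $\mathcal S(E)$, uses only pairs in $E$, and satisfies $\sigma(E,\phi)\ge q-2j$. For $j\geq1$, the region $E$ is also $\phi$-optimal and safe for $\phi$. These invariants let the call fix, for each $\psi\in U(E)$:

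- a witness $W_\psi$ for $\psi$ against $\phi$, if $q-2j\ge1$;
- a region $V_\psi\in\mathcal B(E,\psi)$ that is safe for $\psi$ and has $\sigma(V_\psi,\psi)\ge q-2j-2$, if $q-2j\ge2$.

**Algorithm 1** CHECK$(E,\psi)$

1. Play uniformly on $E$, computing likelihoods from the start of the check.
2. After each step, *pass* if $L_\theta\le L_\psi/2$ for all $\theta$ that do not agree with $\psi$ on $E$.
3. *Fail* if the check has not passed after $z$ steps.

**Algorithm 2** AUDIT$(j,E,\psi)$

1. First leg: steer to $V_\psi$ for $m_j$ steps.
2. Second leg: steer to $W_\psi$ for $m_j$ steps.
3. In either leg, abandon the audit once $\max_\theta L_\theta/L_\psi\ge8|\Theta|$, with likelihoods computed from the start of that leg.

**Algorithm 3** HOLD$(j,E,\phi)$

*Alarm.* If $j\ge1$, the call ends, together with everything running inside it, once some interval of its steps has $\max_\theta L_\theta/L_\phi\ge e^{b_j}$. Until then it acts as follows.

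1. If $q=2j$, play uniformly on $E$.
2. If $q=2j+1$, repeat:
   - Draw $\psi$ uniformly from $U(E)$.
   - While CHECK$(E,\psi)$ passes, steer to $W_\psi$ for $z$ steps.
3. If $q\ge2j+2$, repeat the following *round*:
   - Draw $\psi$ uniformly from $U(E)$, and steer to $V_\psi$ until the state is in $\mathcal S(V_\psi)$.
   - Call HOLD$(j+1,V_\psi,\psi)$.
   - If $j\ge1$, toss an independent coin with heads probability $m_j^{-2}$ after each step of that inner call. On heads, cancel the inner call and run AUDIT$(j,E,\psi)$.

When interruptions coincide, outer calls have priority, and a call's alarm has priority over its coin.

An inner call stays inside the best-response regions of all enclosing calls. Its false alarms therefore cost nothing while an enclosing hypothesis is true, which allows it a much lower threshold. Audits are needed because $V_\psi$ may give no evidence against $\phi$. Their random timing makes it unlikely that a switch falls inside one.

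## 4 ANALYSIS

### 4.1 NOTATION

The letters $c,C$ denote positive constants that depend only on the game and the family. They may change between occurrences.

A finite communicating MDP has a solution $h_\theta$ of the average-reward optimality equation [Puterman, 1994]. That is,
$$\mathrm{gap}_\theta(s,a):=\mu^*(\theta)+h_\theta(s)-r_\theta(s,a)-P_\theta h_\theta(s,a)$$
is nonnegative and vanishes for some action at each state. Averaging over the stationary distribution of uniform play shows that a region is $\theta$-optimal exactly when $\mathrm{gap}_\theta$ vanishes on it. Any recurrent class of a zero-gap policy gives such a region.

The *loss* of a set of steps is the sum of $\mathrm{gap}_{\theta_t}(S_t,A_t)$ over those steps. Each step has loss at most $C$. Telescoping $h_\theta$ within each phase gives
$$\Big|\mathbb E\,\mathcal R(T)-\mathbb E\sum_{t<T}\mathrm{gap}_{\theta_t}(S_t,A_t)\Big|\le C\ell.\tag{2}$$

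The functions $F_i$ are nondecreasing and satisfy $F_{i+1}\le2F_i$ and $F_i(2x)\le2F_i(x)$. For $i\ge2$, they also satisfy $F_i(x^2)\le2F_i(x)$. By induction, $b_j\le CF_{2j}(n)$ and $\sqrt{b_j}\le CF_{2j+1}(n)$ for $j\le q/2$.

For the lower bound, a *learner* is any randomized strategy for player 1, with a possibly random initial state and side information. Conditioning a learner on an event in its past gives another learner. A learner *keeps to $E$ for $v$ steps* if its first $v$ state-action pairs lie in $E$.

### 4.2 ASSUMPTIONS

The first assumption prevents a single observation from ruling out a parameter. It is the counterpart, for observed actions, of the bounded likelihood ratio condition used for TSMG.

**Assumption 1.** *$\Theta$ is finite, and for each $s$ the support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$.*

We fix $\beta\ge2$ that bounds all ratios $\pi_{\theta'}(a|s)/\pi_\theta(a|s)$ on this support. The second assumption replaces ergodicity. It allows best responses to avoid most of the state space.

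**Assumption 2.** *In the induced MDPs, every state can be reached from every other under some policy of player 1.*

Theorem 8 uses the following condition in place of both. For each $\theta$, fix a deterministic stationary policy $\pi^{\rm OPT}(\theta)$ that is average-reward optimal against $\theta$ from every state.

**Assumption 3.** *For every $\theta\in\Theta$ and every $\theta^*$ in the schedule, when $\pi^{\rm OPT}(\theta)$ is played against $\theta^*$ from any state, the expected number of steps until a step has been taken at every state is at most $D$.*

The TSMG analysis uses positive lower bounds on stationary probabilities and pseudo-spectral gaps. Taken over all best responses, these bounds provide such a $D$.

### 4.3 MAIN RESULTS

We first collect the facts about likelihood ratios that NBR relies on. The proof is in Appendix A.

**Lemma 1.** *There is a constant $C_0\ge1$ with the following properties. Suppose that player 2 uses $\theta$ from some stopping time on. Compute likelihoods from that time, and condition on the past.*

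*(a) Under any strategy, $L_{\theta'}/L_\theta$ ever reaches $x$ with probability at most $1/x$.*

*(b) Steering to $E'$ reaches $\mathcal S(E')$ in at most $C_0$ expected steps.*

*(c) Let $b\ge1$, and let $\tau$ be the first time that $L_\theta/L_\phi\ge e^b$. Consider disjoint groups of $S$ consecutive steps, each begun at a stopping time and spent steering to a region on which $\theta$ and $\phi$ do not agree. The groups begun before $\tau$ have expected total length at most $C_0b$.*

*(d) If $\psi$ agrees with $\theta$ on $E$, then CHECK$(E,\psi)$, run without its time limit, passes in at most $C_0$ expected steps.*

In the next two lemmas, we let a subroutine run as if player 2 never switched again and no enclosing call interrupted it. Since gaps are nonnegative, this bounds its actual loss up to the next switch.

An audit can be long, but it is cheap unless a switch occurs during it.

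**Lemma 2.** *Suppose that player 2 uses $\theta$ from the start of AUDIT$(j,E,\psi)$. The audit has expected loss at most $C$. If $\theta=\psi$, then with probability at least $1/2$ the calling HOLD raises its alarm by the end of the audit.*

*Proof.* If $\theta$ and $\psi$ do not agree on the target of a leg, Lemma 1(c) bounds the expected length of that leg by $C$.

Suppose that they agree on $V_\psi$. By safety, $V_\psi$ is $\theta$-optimal, so $\mu^*(\theta)=\mu^*(\psi)$. Any target on which they agree is then $\theta$-optimal, and its leg has expected loss at most $C$ by Lemma 1(b).

Suppose instead that they do not agree on $V_\psi$. By Markov's inequality, the second leg is reached with probability at most $C/m_j$. Its loss is at most $Cm_j$. This proves the first claim.

Now let $\theta=\psi$. By Lemma 1(a), each leg is abandoned with probability at most $1/8$. Since $W_\psi$ is a witness, Lemma 1(c) shows that $m_j$ steps of the second leg fail to bring $L_\psi/L_\phi$ to $e^{b_j}$ with probability at most $C_0/K\le1/4$. A union bound gives the second claim. □

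The next lemma shows that every call, whatever its own threshold, costs only a constant multiple of the innermost one.

**Lemma 3.** *Suppose that HOLD$(j,E,\phi)$ is active at a stopping time $t_0$, that no audit is partly completed at $t_0$, and that player 2 uses $\theta$ from then on. Given the past, the expected loss until the call's alarm is at most $CF_q(n)$ if $j\geq 1$. If $j=0$, the same bound holds for the next $n$ steps.*

*Proof.* If $E$ is $\theta$-optimal, the loss is zero. Assume that $\theta\in U(E)$, and use downward induction on $j$.

*Case $q=2j$.* Here $j\ge1$. Since $E$ is safe for $\phi$, the parameters $\theta$ and $\phi$ do not agree on $E$. By Lemma 1(c), the alarm comes within $C_0b_j\le CF_q(n)$ expected steps.

*Case $q=2j+1$.* For $j\ge1$, let $\tau$ be the first time that $L_\theta/L_\phi$, computed from $t_0$, reaches $e^{b_j}$. The alarm comes no later than $\tau$. For $j=0$, let $\tau=t_0+n$.

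A *cycle* is a check together with the steering stretch that follows if it passes. It lasts at most $2z$ steps, so the cycle in progress at $t_0$ has loss at most $Cz$. We ignore the alarm and bound the loss of all further cycles begun before $\tau$.

Call $\psi$ *right* if it agrees with $\theta$ on $E$, and *wrong* otherwise. Since $\sigma(E,\phi)\ge1$, there is a $\theta$-optimal region inside $E$. For a right $\psi$, that region earns $\mu^*(\theta)$ against $\psi$, so $\mu^*(\theta)\le\mu^*(\psi)$. Also, $W_\psi$ earns $\mu^*(\psi)$ against $\theta$. Thus $W_\psi$ is $\theta$-optimal, and $\theta$ does not agree with $\phi$ on it.

The expected number of stretches begun before $\tau$ with a right $\psi$ is at most $1+C_0b_j/z$. This follows from Lemma 1(c) if $j\ge1$, and from $b_0=n$ if $j=0$. By Lemma 1(d), a check with a right $\psi$ fails with probability at most $C_0/z\le1/4$. Hence the number $Y$ of such checks satisfies
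$$\tfrac34\,\mathbb EY\le2+C_0b_j/z,\qquad\text{so}\qquad \mathbb EY\le C\sqrt{b_j}.$$
Each of their cycles has expected loss at most $C$, by Lemma 1(b) and (d).

The expected number of these checks that fail is at most $(C_0/z)\,\mathbb EY\le C$. Each draw is right with probability at least $1/|\Theta|$, and a right draw is replaced only after such a failure. So the expected number of draws is at most $C$.

With a wrong $\psi$, passing requires $L_\psi/L_\theta\ge2$. This has probability at most $1/2$ by Lemma 1(a), so a wrong $\psi$ lasts at most two new cycles in expectation. The total expected loss is at most $C(z+\sqrt{b_j})\le CF_q(n)$.

*Case $q\ge2j+2$.* By Lemma 1(b), the induction hypothesis and Lemma 2, each round has conditional expected loss at most $CF_q(n)$. This includes the remainder of the round in progress. It suffices to show that each new round is the last with conditional probability at least $1/(4|\Theta|)$.

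The round draws $\psi=\theta$ with probability at least $1/|\Theta|$. Suppose that it does. By Lemma 1(a) and a union bound over alternatives and starting points, the inner call raises its alarm within $u$ steps with probability at most
$$u|\Theta|e^{-b_{j+1}}\le u/(2m_j^2).$$
For $j=0$, take $u=n$. With probability at least $1/2$, no further round begins within the $n$ steps.

For $j\ge1$, the number of tosses until heads has mean $m_j^2$ and is independent of the inner call's play. With probability at least $1/2$, heads comes before the inner alarm. Then either the present call has already ended, or an audit starts and ends it with probability at least $1/2$, by Lemma 2. □

We turn to the lower bound. A learner with small loss must have a window in which it is very unlikely to leave some optimal region. The proof is in Appendix B.

**Lemma 4.** *There is a constant $C_1$ with the following properties. Let $E$ be a region, and let a learner have expected loss $\Lambda$ in $v$ steps against $\theta\in U(E)$.*

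*(a) Call one of these steps* stray *if it precedes the first pair outside $E$ and its pair lies in no member of $\mathcal B(E,\theta)$. The expected number of stray steps is at most $C_1(1+\Lambda)$.*

*(b) Suppose that the learner keeps to $E$ for $v$ steps with probability at least $1/2$. Let $w\le v$ be a positive integer with $\delta:=C_1(1+\Lambda)w/v\le1/2$. Then there are a time $t\le v-w$, a region $E'\in\mathcal B(E,\theta)$, and an event $G$ determined by the history up to $S_t$, with $P(G)\ge1/(4S)$. Given $G$, the learner keeps to $E'$ for the $w$ steps from time $t$ with probability at least $1-\delta$.*

Such a learner cannot leave the region quickly after a switch either. Player 2 can exploit this repeatedly, on smaller and smaller regions.

**Lemma 5.** *Let $\theta\in U(E)$. Suppose that, against $\theta$, a learner keeps to $E$ for $v\ge 1$ steps with probability at least $1/2$. Then some schedule of length at most $v$, with at most $|U(E)|$ phases, gives it expected loss at least $cF_{\rho(E,\theta)}(v)-C$.*

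*Proof.* We use induction on $|U(E)|$. Write $\rho=\rho(E,\theta)$, and let $\Lambda$ be the expected loss in $v$ steps against $\theta$. By enlarging $C$, we may assume that $v$ is large.

When Lemma 4(b) applies, call the learner that starts at time $t$, conditioned on $G$, the *confined learner*. Any schedule of length at most $w$ for it can be appended to $t$ steps of $\theta$. This adds at most one phase, and gives the original learner at least $1/(4S)$ times the confined learner's expected loss. Moreover, $U(E')\subseteq U(E)\setminus\{\theta\}$, so the induction hypothesis applies to $E'$.

*Case $\rho=0$.* Here $\mathcal B(E,\theta)$ is empty, so the conclusion of Lemma 4(b) cannot hold. Taking $w=1$ gives $1+\Lambda>v/(2C_1)$.

*Case $\rho=1$.* Take $w=\lfloor\sqrt v\rfloor$. If $\delta>1/2$, then $1+\Lambda>\sqrt v/(2C_1)$ and we are done.

Otherwise we obtain a confined learner and a region $E'$ that is not safe. By (1), some $\theta'\in U(E')$ agrees with $\theta$ on $E'$ and has $\rho(E',\theta')=0$. The probability of keeping to $E'$ for $w$ steps is the same against $\theta'$ as against $\theta$. The induction hypothesis gives expected loss at least $cw-C$.

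*Case $\rho\ge2$.* Take $w=\lfloor v^{1/4}\rfloor$. If $\delta>1/w$, then $1+\Lambda>\sqrt v/C_1$ and we are done.

Otherwise we obtain a confined learner that, against $\theta$, leaves $E'$ within $w$ steps with probability at most $1/w$. Put $x:=\lfloor\log_\beta(w/4)\rfloor$, so that $c(1+\ln v)\le x\le w$. Given $\theta'$, call a step *informative* if $\pi_\theta$ and $\pi_{\theta'}$ differ at its state. A history with at most $x$ informative steps has likelihood ratio at most $\beta^x$. Therefore
$$P_{\theta'}\big(\text{leave }E'\text{ within }w\text{ steps, after at most }x\text{ informative steps}\big)\le\beta^x/w\le\tfrac14.\tag{3}$$

Suppose first that every member of $U(E')$ has a witness in $E'$ against $\theta$. Choose $\theta'\in U(E')$ with $\rho(E',\theta')=\sigma(E',\theta)\le\rho-2$. By (3), the confined learner keeps to $E'$ for $x$ steps against $\theta'$ with probability at least $3/4$. The induction hypothesis gives expected loss at least $cF_{\rho-2}(x)-C$. This suffices because $F_{\rho-2}(x)\ge cF_\rho(v)$.

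Suppose instead that some $\theta'\in U(E')$ has no such witness. Every $E''\in\mathcal B(E',\theta')$ belongs to $\mathcal B(E,\theta)$. The two parameters agree on $E''$, so $\sigma(E'',\theta')=\sigma(E'',\theta)$. It follows that $\rho(E',\theta')\le\rho$.

Let $\Lambda'$ be the confined learner's expected loss in $w$ steps against $\theta'$. If $C_1(1+\Lambda')>x/4$, we are done, since $x\ge cF_\rho(v)$. Otherwise, note that every informative step before leaving $E'$ is stray for $(E',\theta')$. By Lemma 4(a) and Markov's inequality, there are more than $x$ of them with probability at most $1/4$.

Together with (3), this shows that the confined learner keeps to $E'$ for $w$ steps against $\theta'$ with probability at least $1/2$. The induction hypothesis gives expected loss at least $cF_\rho(w)-C$. Finally, $F_\rho(w)\ge cF_\rho(v)$ because $\rho\ge2$. □

Lemmas 3 and 5 give matching bounds.

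**Theorem 6.** *Consider a nontrivial game of rank $q$ satisfying Assumptions 1 and 2.*

*(i) For every $n$, every $T$, and every schedule with at most $\ell$ phases, NBR with input $n$ satisfies*
$$\mathbb E\,\mathcal R(T)\le C\,(\ell+T/n)\,F_q(n).$$

*(ii) If $|\Theta|\le\ell\le T$, then every algorithm has a schedule with at most $\ell$ phases on which*
$$\mathbb E\,\mathcal R(T)\ge c\,\ell\,F_q(T/\ell)-C\ell.$$

*Consequently, when $\ell\ge|\Theta|$ and $T/\ell$ exceeds a constant, the minimax regret is within constant factors of $\ell F_q(T/\ell)$. NBR attains this order with $n=\lceil T/\ell\rceil$.*

*Proof.* (i) Cut the phases into at most $\ell+T/n$ pieces of length at most $n$, and fix one piece. Its starting time is deterministic. An audit of level $j$ can be in progress at that time only if a level-$j$ coin showed heads in the preceding $2m_j$ steps. This has probability at most $2/m_j$, and the rest of that audit has loss at most $Cm_j$.

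Summing over the levels, an inherited audit contributes at most $C$ in expectation. Apply Lemma 3 with $j=0$ at the moment that audit stops, or at the start of the piece if there is none. The piece has expected loss at most $CF_q(n)$. Sum over pieces and use (2).

(ii) Choose $\theta$ with $\rho(E_0,\theta)=q$, and put $v=\lfloor T/\ell\rfloor$. Every learner keeps to $E_0$. By Lemma 5, some schedule of length at most $v$, with at most $|\Theta|$ phases, causes expected loss at least $cF_q(v)-C$.

After this schedule, the algorithm with its random history is again a learner, so the lemma applies again. Apply it $\lfloor\ell/|\Theta|\rfloor$ times in all, and extend the last phase to time $T$. The result is a deterministic schedule with at most $\ell$ phases. Add the losses and use (2). □

**Remark.** If $\ell$ is unknown, the input $n=T$ gives regret $\mathcal O(\ell F_q(T))$.

In ergodic games the rank has a direct interpretation.

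**Corollary 7.** *Under the hypotheses of Theorem 6:*

*(a) If every $\theta$ has a stationary best response that induces an irreducible chain, then $q\ge2$. The minimax regret is then $\mathcal O(\ell(1+\ln(T/\ell)))$.*

*(b) If every stationary policy of player 1 induces an irreducible chain, then $q=2(\kappa-1)$. Here $\kappa$ is the size of the smallest subfamily of $\Theta$ with no common stationary best response.*

*Proof.* An optimal region containing all states is safe, because the policies $\pi_\theta$ are distinct. This proves (a).

In (b), every region contains all states. Let $\kappa(E)$ be the size of the smallest subfamily with no common optimal region inside $E$. This is nondecreasing in $E$. Also $\kappa(E_0)=\kappa$: steering to a common optimal region is a common best response, and the pairs used by a common best response form a common optimal region.

We show by induction that $\sigma(E,\phi)=2\kappa(E)-2$ whenever $\phi\notin U(E)$. If $\kappa(E)=1$, some $\mathcal B(E,\theta)$ is empty, so $\sigma(E,\phi)=0$.

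Otherwise, for each $\theta\in U(E)$, the set $\mathcal B(E,\theta)$ has a largest member $E^\theta$, the union of its members. All members are safe and are witnesses against $\phi$. The induction hypothesis gives $\rho(E,\theta)=2\kappa(E^\theta)$.

Adding $\theta$ to a smallest subfamily for $E^\theta$ shows that $\kappa(E)\le1+\kappa(E^\theta)$. Any $\theta$ in a smallest subfamily for $E$ lies in $U(E)$, and removing it shows that equality holds for that $\theta$. Hence $\min_\theta\rho(E,\theta)=2\kappa(E)-2$. □

For a finite family, part (a) replaces the square root in the TSMG bound by a logarithm. The last result covers arbitrary families, using a separate algorithm given with the proof in Appendix C.

Let $\Delta$ be the smallest positive shortfall in average reward of a policy $\pi^{\rm OPT}(\theta)$, $\theta\in\Theta$, against a parameter in the schedule. Put $\Delta=1$ if there is no positive shortfall. There are finitely many deterministic policies, so $\Delta>0$.

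**Theorem 8.** *Let $\Theta$ be arbitrary, and suppose only that Assumption 3 holds. There is an algorithm with one tuning parameter $n$ such that, whenever $n\ge T/\ell$,*
$$\mathbb E\,\mathcal R(T)\le C\min\Big\{\sqrt{\ell T\big(1+\ln(n\ell/T)\big)},\ \frac{\ell\,(1+\ln n)}{\Delta}\Big\},$$
*where $C$ depends only on $S$, $A$ and $D$.*

The first term is $\mathcal O(\sqrt{\ell T})$ for $n=\lceil T/\ell\rceil$. If $\ell$ is unknown, the choice $n=T$ makes it $\mathcal O(\sqrt{\ell T(1+\ln\ell)})$.

## 5 EXAMPLES

Two classes of games show that every rank occurs.

### 5.1 EXAMPLE 1: EVADING A PATROL

There is one state, and each player chooses one of $d\ge2$ routes. Player 1 earns 1 if the choices differ and 0 otherwise. Under parameter $\theta^i$, for $i=1,\ldots,d$, player 2 follows an equal mixture of route $i$ and a uniformly random route.

The optimal routes against $\theta^i$ are all those other than $i$. Thus $\kappa=d$, and Corollary 7 gives $q=2d-2$. With three routes, the minimax regret has order $\ell\log\log(T/\ell)$. With four, it has order $\ell\log\log\log(T/\ell)$.

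### 5.2 EXAMPLE 2: SITES WITH A HIDDEN IMPROVEMENT

From a hub state, player 1 moves to one of $d\ge2$ sites. There, player 2 decides whether to pay it 1, and play returns to the hub. All parameters act identically at the hub.

Fix $0<x_0<\cdots<x_d<1$. Parameter $\theta^i$, for $i=1,\ldots,d$, pays with probability $x_i$ at each site other than $i$. At site $i$, it pays with probability $x_0$ if $i<d$, and with probability $x_{d-1}$ if $i=d$.

Optimality and agreement depend only on the set $I$ of sites that a region visits. The region is $\theta^i$-optimal exactly when $i\notin I$. The only agreement between distinct parameters is between $\theta^{d-1}$ and $\theta^d$ on $I=\{d\}$. Hence the only failure of safety is that of $\{d\}$ for $\theta^{d-1}$. Also, distinct parameters never agree on a region that is optimal for both.

For $\phi\notin U(I)$, induction on $|I|$ now gives
$$\sigma(I,\phi)=2|I|-2-\mathbb I\big[\{d-1,d\}\subseteq I\big].$$
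Therefore $q=2d-3$. Two sites give regret of order $\sqrt{\ell T}$, and three give $\ell\sqrt{\log(T/\ell)}$.

## 6 DISCUSSION

For finite families with common support, the rank determines the order of the minimax regret in every nontrivial communicating game. The square-root rate is necessary exactly when some opponent policy has no safe optimal region. Otherwise the cost of a switch is at most logarithmic, and overlap among best responses can reduce it through any number of iterated logarithms.

The results have several limits. The constants depend on the game, and we have not optimized them. Computing the rank directly requires enumerating regions, which can take exponential time. The lower bound uses short phases, so it need not hold if a minimum spacing is imposed. Our guarantees concern new algorithms and do not sharpen the analysis of TSMG itself.

Open problems include an exact classification for infinite families, for policies with different supports, and for opponents that choose their switch times in response to play.

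## A PROOF OF LEMMA 1

(a) Under $\theta$, the ratio $L_{\theta'}/L_\theta$ is a nonnegative martingale that starts at 1. The claim is Ville's maximal inequality.

(b) When steering within $E$ to $E'$, every state of $\mathcal S(E')$ is reachable from every state of $\mathcal S(E)$. There are finitely many regions and parameters. So there is a constant $p>0$ such that, from any starting state, $S$ steps of steering include a step at any prescribed state of $\mathcal S(E')$ with probability at least $p$. The expected hitting time is at most $S/p$.

(c) Let $N_t$ count the steps among the first $t$ at whose state $\pi_\theta$ and $\pi_\phi$ differ. Let $\eta>0$ be the smallest positive Kullback–Leibler divergence between two policies of the family at a single state. Optional stopping gives
$$\eta\,\mathbb EN_{\tau\wedge t}\le\mathbb E\ln(L_\theta/L_\phi)_{\tau\wedge t}\le b+\ln\beta .$$
Letting $t\to\infty$ yields $\mathbb EN_\tau\le(b+\ln\beta)/\eta$.

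Each group contains a counted step with conditional probability at least $p$. At most one group begun before $\tau$ extends past $\tau$. The expected number of groups begun before $\tau$ is therefore at most $(\mathbb EN_\tau+1)/p$.

(d) During the check, $L_\psi=L_\theta$. Fix $\theta'$ whose policy differs from $\pi_\theta$ at some $s\in\mathcal S(E)$. Let $N_t$ now count steps at $s$, and put
$$\alpha:=\sum_a\sqrt{\pi_\theta(a|s)\pi_{\theta'}(a|s)}\in(0,1).$$
The process $\alpha^{-N_t}\sqrt{L_{\theta'}/L_\theta}$ is a nonnegative supermartingale. After $t$ steps, therefore,
$$P\big(L_{\theta'}/L_\theta>1/2\big)\le P\big(N_t<pt/(2S)\big)+\sqrt2\,\alpha^{pt/(2S)}.$$
By the argument for (b), $N_t$ stochastically dominates a binomial variable with parameters $\lfloor t/S\rfloor$ and $p$. Both terms thus decay exponentially in $t$. Summing over $\theta'$ and $t$ bounds the expected passing time. □

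## B PROOF OF LEMMA 4

(a) Let $X$ be the set of pairs of $E$ that lie in no member of $\mathcal B(E,\theta)$. Let $\Xi$ be the nonempty polytope of probability vectors $\xi$ on $E$ satisfying
$$\sum_a\xi(s',a)=\sum_{(s,a)\in E}\xi(s,a)P_\theta(s'|s,a)\qquad\text{for all }s'\in\mathcal S(E).$$
Each such $\xi$ is stationary for the policy it induces, so its support is a union of regions. If $\xi\cdot\mathrm{gap}_\theta=0$, these regions are $\theta$-optimal, and hence $\xi(X)=0$.

Since $\Xi$ has finitely many vertices, there is $c>0$ such that $\xi\cdot(\mathrm{gap}_\theta-c\,\mathbb I_X)\ge0$ throughout $\Xi$. By linear programming duality, there is a function $f$ on $\mathcal S(E)$ with
$$c\,\mathbb I_X(s,a)\le\mathrm{gap}_\theta(s,a)+f(s)-P_\theta f(s,a)\qquad\text{for all }(s,a)\in E.$$

Sum this inequality over the steps before $v$ that precede the first pair outside $E$. Whether a step is included is determined before its transition, so the terms in $f$ telescope in expectation. The expected number of stray steps is at most $(\Lambda+\max f-\min f)/c$. The constants can be chosen uniformly over the finitely many pairs $(E,\theta)$.

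(b) Mark every stray step, and also the first step whose pair is outside $E$. By (a), the expected number of marks is at most $C'(1+\Lambda)$ for a constant $C'$. Set $C_1:=8SC'$.

The first $v$ steps contain at least $v/(2w)$ disjoint windows of length $w$. One of them, starting at some time $t$, contains a mark with probability at most
$$2C'(1+\Lambda)w/v=\delta/(4S)\le1/8 .$$

The maximal members of $\mathcal B(E,\theta)$ have disjoint state sets, so there are at most $S$ of them. With probability at least $1/2-1/8$, the learner keeps to $E$ and step $t$ is unmarked. In that case $S_t$ belongs to one of these state sets. Hence, for some maximal member $E'$, the event
$$G:=\{\text{all pairs before time }t\text{ lie in }E,\ \text{and }S_t\in\mathcal S(E')\}$$
has probability at least $1/(4S)$.

On $G$, the first pair of the window outside $E'$, if there is one, occurs at a state of $\mathcal S(E')$. By disjointness, it lies in no member of $\mathcal B(E,\theta)$, so it is marked. The conditional probability of such a pair is at most $4S\cdot\delta/(4S)=\delta$. □

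## C PROOF OF THEOREM 8

In this appendix, constants depend only on $S$, $A$ and $D$. Write
$$\|\theta-\theta'\|:=\max_s\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1,$$
and use the same distance for empirical policies.

**Algorithm.** Player 1 keeps its policy fixed during an *epoch*, which ends once a step has been taken at every state. Let $J:=\lceil\log_4n\rceil$. Each level $j=0,\ldots,J$ groups the epochs into *blocks* of $K'4^j$ epochs, where $K'$ depends only on $S$ and $A$.

After a block, the level forms an empirical policy from player 2's action at the first visit to each state in each epoch. It then chooses $Y\in\Theta$ whose distance from this policy is within $2^{-j}/3$ of the infimum. Against a fixed $\theta^*$, the recorded actions at any one state are i.i.d. By Hoeffding's inequality and a union bound, we can choose $K'$ so that the empirical policy is within $2^{-j}/3$ of $\theta^*$ with probability at least $3/4$. Thus, given the history before the block,
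$$P\big(\|Y-\theta^*\|\le2^{-j}\big)\ge3/4.\tag{4}$$

Level $j$ stores an estimate $Z_j\in\Theta$, initially arbitrary, and a counter, initially zero. After each block, the counter increases by 1 if $\|Y-Z_j\|>2\cdot2^{-j}$. Otherwise it decreases by 1, unless it is zero. When it reaches
$$a_j:=\lceil\log_3(2+2n4^{-j})\rceil,$$
the level waits one further block, replaces $Z_j$ by that block's $Y$, and resets the counter.

In each epoch, player 1 uses $\pi^{\rm OPT}(Z_k)$. Here $k\le J$ is the largest index such that $\|Z_j-Z_{j-1}\|\le9\cdot2^{-j}$ for all $1\le j\le k$.

**One level.** Cut the phases into at most $2\ell$ pieces of length at most $n$. Fix a piece, with parameter $\theta^*$. To analyze it, let player 2 continue with $\theta^*$ after its end.

A replacement based on a block begun in the piece is within $2^{-j}$ of $\theta^*$ with probability at least $3/4$. If it is, then by (4) each later counter update is upward with conditional probability at most $1/4$. From any starting block, 3 raised to the sum of the subsequent $\pm1$ updates is then a supermartingale.

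By Ville's inequality and a union bound, the counter reaches $a_j$ within the piece with probability at most $n4^{-j}3^{-a_j}\le1/2$. Each such replacement is therefore the last in the piece with probability at least $3/8$. The level uses at most $C$ estimates in the piece, in expectation.

Call level $j$ *wrong* while $\|Z_j-\theta^*\|>3\cdot2^{-j}$. By (4), its counter then has drift at least $1/2$ in each block begun in the piece. So a wrong estimate lasts at most $2a_j+2$ blocks in expectation. A block, or the remainder of one, has conditional expected length at most $K'4^jD$. Hence
$$\mathbb E[\text{number of steps in the piece at which level }j\text{ is wrong}]\le C4^ja_j.\tag{5}$$

**From estimates to rewards.** Let $\pi$ be one of the fixed best responses, and let $g$ be its average reward against $\theta^*$. By Assumption 3, its chain is irreducible with expected hitting times at most $D$. Its Poisson equation $g+h=r_{\theta^*}+P_{\theta^*}h$ therefore has a solution with span at most $D$.

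Replacing $\theta^*$ by $\theta$ changes the right-hand side by at most $(1+D)\|\theta-\theta^*\|$. By telescoping, the average reward of $\pi$ changes by at most the same amount, from any state. Applying this to $\pi^{\rm OPT}(\theta)$ and $\pi^{\rm OPT}(\theta^*)$ shows that the shortfall of $\pi^{\rm OPT}(\theta)$ against $\theta^*$ is at most $2(1+D)\|\theta-\theta^*\|$.

If none of the levels $0,\ldots,i$ is wrong, then $k\ge i$ and
$$\|Z_k-\theta^*\|\le3\cdot2^{-i}+\sum_{j>i}9\cdot2^{-j}=12\cdot2^{-i}.$$
The shortfall is then at most $\varepsilon_i$, where $\varepsilon_i:=24(1+D)2^{-i}$ if this number is at least $\Delta$, and $\varepsilon_i:=0$ otherwise. If instead the first wrong level is $j\le i$, the shortfall is at most $C2^{-j}$.

The Poisson terms telescope over each stretch on which the policy and the piece are constant, at a cost of at most $D$ per stretch. The policy changes only when an estimate does, so the expected number of stretches is at most $C\ell(J+1)$. Also, $\sum_{j\le i}2^ja_j\le C2^i\ln(2+n4^{-i})$. Combining these facts with (5), for every $i\le J$,
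$$\mathbb E\,\mathcal R(T)\le C\ell\,2^i\ln(2+n4^{-i})+T\varepsilon_i+C\ell(1+\ln n).\tag{6}$$

**First bound.** Put $y:=1+\ln(n\ell/T)$. If $\ell y\ge T$, use $\mathcal R(T)\le T\le\sqrt{\ell Ty}$.

Otherwise take the largest $i$ with $4^i\le T/(\ell y)$. Then $i\le J$ and $\ln(2+n4^{-i})\le Cy$, so the first two terms of (6) are at most $C\sqrt{\ell Ty}$. So is the third, because $1+\ln n=y+\ln(T/\ell)$ and $\ell y<T$.

**Second bound.** If $\varepsilon_J=0$, take the smallest $i$ with $\varepsilon_i=0$. Then $2^i\le C/\Delta$, and (6) is at most $C\ell(1+\ln n)/\Delta$.

If $\varepsilon_J>0$, then $\sqrt n\le2^J\le C/\Delta$. Taking $i=J$ and using $T\le n\ell$ bounds (6) by $C\ell\sqrt n\le C\ell/\Delta$. □
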